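# On the Complexity of Estimating Smooth Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the Rényi divergence of order $\alpha>1$ of a sampled distribution $p$ from a known reference $q$ can take arbitrarily many samples when $q$ has very small probabilities (Skorski, 2017). We determine how much is gained by letting the estimator disregard part of the mass of $p$.

The answer depends on the *width* $w_\gamma$ of $q$, the largest number of symbols whose probabilities lie within a factor $1/\gamma$ of each other. Fix the order and a smoothing level $\eta\in(0,1)$. For every full-support $q$ and all sufficiently small $\gamma$, producing a value between the smooth divergences at levels $\eta\pm\gamma$ takes
$$\Theta\Big(\frac{w_\gamma}{\gamma\log(2w_\gamma)}+\frac1{\gamma^2}\Big)$$
samples for $1<\alpha<\infty$, and $\Theta\big(w/(\gamma^2\log(2w))\big)$ for $\alpha=\infty$, where $w=w_{1/2}$. The same number of samples serves all levels at once. If the estimate need only lie between the smooth and the ordinary divergence, up to a fixed error and for a small fixed $\eta$, then the complexity is $\Theta(w^{1-1/\alpha})$ for integer orders and $\Theta(w/\log(2w))$ for the other finite orders.

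In both tasks the uniform reference is a hardest one, and a geometric reference is easy even on an infinite alphabet. Smoothing at an exactly prescribed level, in contrast, does not remove the blow-up.

## I. Introduction

### A. Rare Events in Anomaly Detection

An anomaly detector compares live traffic, modelled as i.i.d. samples from $p$, with a stored profile $q$. Skorski [Sko17] analysed the cost of making this comparison with the Rényi divergence $D_\alpha(p\|q)$. He showed that a symbol of probability $q_{\min}$ can force $\Omega(q_{\min}^{-(1-1/\alpha)})$ samples, so that no bound in terms of the alphabet size $k$ holds. He offered this as an explanation for the common practice of omitting or rounding up the small probabilities of $q$.

This leaves open what such an omission can achieve. A cutoff fixed in advance may discard all of the traffic, since $p$ may be concentrated below it. A meaningful guarantee has to limit the mass *of $p$* that is ignored.

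The standard notion for this purpose is the smooth divergence $D_\alpha^\eta(p\|q)$ (cf. [RW04, Dat09]). It is the least divergence that remains after mass $\eta$ is deleted from $p$. We study its sample complexity for each individual reference $q$.

### B. Our Contribution and Related Works

*a) Backward-stable estimation.* In numerical analysis, one asks of an ill-conditioned problem only for the exact answer to a nearby problem. In the same spirit, we ask for a number between $D_\alpha^{\eta+\gamma}$ and $D_\alpha^{\eta-\gamma}$. We give an estimator and a matching lower bound for every $q$ (Theorems 1 and 3).

Both bounds depend on $q$ only through its width. The width never exceeds $k$, and it can be constant even when $q_{\min}$ is arbitrarily small. Thus the difficulty is caused by *many comparable* probabilities, however large or small they are.

*b) One-sided estimation.* An alarm may only need a value that does not overstate $D_\alpha$ and does not understate $D_\alpha^\eta$. For integer orders, the falling-power estimator of [AOST17, Sko17] achieves this optimally once its cutoff is read off the data (Algorithm 1). For non-integer orders almost linearly many samples in the width are needed (Theorems 2 and 4).

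> **Algorithm 1: Falling powers with a sampled cutoff**
>
> **Input:** integer $\alpha\ge2$, reference $q$ of width $w$, level $\eta$, sample budget $n$.
> 1. Draw $\lceil3/\eta\rceil$ samples. Let $t$ be the least $q$-probability among them.
> 2. Draw $\mathrm{Poi}(n)$ fresh samples, with counts $N_i$.
> 3. Set $\hat M=n^{-\alpha}\sum_{i:\,q_i\ge t}q_i^{1-\alpha}N_i(N_i-1)\cdots(N_i-\alpha+1)$.
> 4. Set $B=(\eta/100)^\alpha(2wt)^{1-\alpha}$ and return $\frac1{\alpha-1}\log\max(\hat M,B)$.

*c) Slack is necessary.* Estimating $D_\alpha^\eta$ at an exactly prescribed $\eta$, to any fixed accuracy, takes $\Omega(q_{\min}^{-2(1-1/\alpha)})$ samples when $q_{\min}$ is small (Theorem 5). This is the square of the lower bound in [Sko17].

| Required output | Order | Complexity | Reference |
|---|---|---|---|
| $D_\alpha^\eta\pm\delta$ ($q_{\min}$ small) | $1<\alpha\le\infty$ | $\Omega(q_{\min}^{-2(1-1/\alpha)})$ | Thm. 5 |
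| in $[D_\alpha^{\eta+\gamma},D_\alpha^{\eta-\gamma}]$ | $1<\alpha<\infty$ | $\Theta\big(\frac{w_\gamma}{\gamma\log(2w_\gamma)}+\gamma^{-2}\big)$ | Thms. 1, 3 |
| same | $\alpha=\infty$ | $\Theta\big(\frac{w}{\gamma^2\log(2w)}\big)$ | Thms. 1, 3 |
| in $[D_\alpha^\eta-\delta,D_\alpha+\delta]$ | integer $\alpha\ge2$ | $\Theta(w^{1-1/\alpha})$ | Thms. 2, 4 |
| same | non-integer $\alpha>1$ | $\Theta(w/\log(2w))$ | Thms. 2, 4 |

*Table I. Here $\alpha,\eta,\delta$ are fixed. In rows 2–3, $\gamma$ is below a constant. In rows 4–5, $\eta$ is below a constant depending on $\alpha$ and $\delta$.*

*d) Related works.* Without smoothing, the case of uniform $q$ is Rényi entropy estimation. Its complexity at constant accuracy is $\Theta(k^{1-1/\alpha})$ for integer orders [AOST17, AK26]. For non-integer $\alpha>1$ it is $\Theta(k/\log k)$, as recently settled by Wang [Wan26]. Our last two rows show that, after smoothing, these rates hold for every reference with $k$ replaced by $w$.

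For uniform $q$, estimators of the sorted distribution [VV11, HJW18] give backward stability with $O(k/(\gamma^2\log k))$ samples when $\gamma$ is not too small. At finite orders we improve the $1/\gamma^2$ in this term to the optimal $1/\gamma$.

The order $\alpha=\infty$ rests on the functionals $\sum_i(p_i-Tq_i)_+$. Jiao, Han and Weissman [JHW18] treated $T=1$ for each known $q$, and Liu and Oh [LO19] treated one fixed $T$. Both impose conditions relating the sample size to $k$. We need all $T$ simultaneously, on a possibly infinite alphabet. We know of no earlier tight bounds for smooth divergences from a general reference.

### C. Our Techniques

Convex duality reduces smoothing to a one-parameter family of additive functionals. The usual tools for such functionals are best polynomial approximation and moment matching [JVHW15, WY16]. We use Fourier analysis in the variable $\theta=\sqrt{2np_i}$ instead.

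The classical mixture formula for the noncentral chi-square law turns a Poisson count *exactly* into a folded Gaussian observation of $\theta$. Band-limited deconvolution, in the spirit of [LNS99], then corrects the bias by one formula at all scales.

The lower bounds use explicit priors on $\theta$ whose characteristic functions agree on a long interval. For a related complex-analytic comparison of Poisson and Gaussian mixtures, see [TP23].

### D. Organization

Section II gives the definitions and the duality. Sections III and IV state the upper and lower bounds, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

The alphabet is finite or countable, with at least two symbols, and all $q_i$ are positive. Logarithms are natural. Constants $c,C$ may depend on $\alpha$, and in the lower bounds also on $\eta$ and $\delta$. They never depend on $p$, $q$ or $\gamma$.

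**Definition 1 (Smooth divergence).** For $\eta\in[0,1)$, let $r$ range over vectors with $0\le r\le p$ and $\sum_ir_i\ge1-\eta$. Put
$$M^\eta(p)=\inf_r\sum_ir_i^\alpha q_i^{1-\alpha},\qquad D_\alpha^\eta=\frac{\log M^\eta(p)}{\alpha-1},\qquad D_\infty^\eta=\inf_r\log\sup_i\frac{r_i}{q_i}.$$
The ordinary divergence is $D_\alpha=D_\alpha^0$.

**Definition 2 (Width).** For $\gamma\le\frac12$, let $w_\gamma=\sup_{t>0}\#\{i:\gamma t\le q_i\le t\}$, and let $w=w_{1/2}$.

Splitting an interval into shorter ones gives
$$w\le w_\gamma\le w\lceil\log_2(1/\gamma)\rceil,\qquad w_{\gamma^a}\le\lceil a\rceil w_\gamma\ \ (a\ge1),\qquad\sum_{q_i\le t}q_i^a\le\frac{wt^a}{1-2^{-a}}\ \ (a>0).\tag1$$

**Definition 3 (Estimation tasks).** An answer is *$(\eta,\gamma)$-stable* if it lies in $[D_\alpha^{\eta+\gamma},D_\alpha^{\eta-\gamma}]$. It is *$(\eta,\delta)$-one-sided* if it lies in $[D_\alpha^\eta-\delta,D_\alpha+\delta]$. The sample complexity of a task is the least $n\ge1$ for which some estimator, knowing $q$, succeeds with probability at least $2/3$ for every $p$.

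For finite $\alpha$, let $g(x)=x-x^\alpha/\alpha$ on $[0,1]$ and $g(x)=1-1/\alpha$ for $x\ge1$. For $\alpha=\infty$, let $g(x)=\min(x,1)$. Put $g_s(x)=s\,g(x/s)$ and
$$G_T(p)=\sum_ig_{Tq_i}(p_i),\qquad R_T(p)=\sum_i\min(p_i,Tq_i).$$
Both functionals are 1-Lipschitz in $\ell_1$. Since $g$ is concave and nondecreasing with $g(0)=0$, we have $G_T\le G_{T'}\le(T'/T)G_T$ for $T\le T'$.

**Lemma 1 (Duality).** Let $0<\eta<1$. Then $D_\infty^\eta=\log\min\{T:R_T\ge1-\eta\}$. For finite $\alpha$,
$$M^\eta=\max_{T>0}\ \alpha T^{\alpha-1}(1-\eta-G_T),\tag2$$
$$R_T\ge1-\eta\ \Longrightarrow\ M^\eta\le\alpha T^{\alpha-1}(R_T-G_T).\tag3$$
If $R_T=1-\eta$, then $r=\min(p,Tq)$ is optimal in Definition 1.

*Proof.* The function $R_T$ is continuous and nondecreasing in $T$, with limits 0 and 1. The claims for $\alpha=\infty$ follow directly.

For finite $\alpha$ we have $g_t(x)=\max_{0\le r\le x}(r-r^\alpha t^{1-\alpha}/\alpha)$, attained at $r=\min(x,t)$. Hence every $0\le r\le p$ satisfies
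$$\sum_ir_i^\alpha q_i^{1-\alpha}\ge\alpha T^{\alpha-1}\Big(\sum_ir_i-G_T\Big),$$
with equality at $r=\min(p,Tq)$. This gives (3) and "$\ge$" in (2). Choosing $T$ with $R_T=1-\eta$ gives the rest. ∎

## III. Upper Bounds on the Sample Complexity

Write
$$n_\alpha(q,\gamma)=\frac{w_\gamma}{\gamma\log(2w_\gamma)}+\frac1{\gamma^2}\quad(\alpha<\infty),\qquad n_\infty(q,\gamma)=\frac{w}{\gamma^2\log(2w)}.$$

**Theorem 1 (Stable estimation at all levels).** Let $1<\alpha\le\infty$, $0<\gamma<\frac12$ and $w<\infty$. From $O(n_\alpha(q,\gamma))$ samples one can construct values $\hat D^\eta$ such that, for every $p$, with probability at least $2/3$,
$$D_\alpha^{\eta+\gamma}\le\hat D^\eta\le D_\alpha^{\eta-\gamma}\qquad\text{for all }\eta\in(\gamma,1-\gamma).$$

**Theorem 2 (One-sided estimation).** Let $1<\alpha<\infty$, $0<\eta<1$, $0<\delta\le1$ and $w<\infty$. For integer $\alpha$, Algorithm 1 gives an $(\eta,\delta)$-one-sided answer from $O(w^{1-1/\alpha}/(\eta\delta^2))$ samples. For every $\alpha$ and fixed $\eta$, $O(w/\log(2w))$ samples suffice.

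The proofs are in Appendices A and B. We note two consequences.

**Corollary 1 (No blow-up).** For fixed $\alpha,\eta,\gamma$, stable estimation takes $O(k/\log k)$ samples for every reference on $k$ symbols. For $q_i=2^{-i}$, $i\ge1$, it takes $O(\gamma^{-2})$ samples.

*Proof.* In the first case $w_\gamma\le k$. In the second, $w=2$ and $w_\gamma=O(\log(1/\gamma))$. ∎

## IV. Sample Complexity Lower Bounds

The next two theorems hold for each individual reference. They are proved in Appendices C and D.

**Theorem 3 (Stable estimation).** Fix $1<\alpha\le\infty$ and $0<\eta<1$. There are $c,\gamma_0>0$ such that, for every $q$ and $0<\gamma\le\gamma_0$, an $(\eta,\gamma)$-stable answer requires at least $c\,n_\alpha(q,\gamma)$ samples. If $w=\infty$, no finite number suffices.

**Theorem 4 (One-sided estimation).** Fix $1<\alpha<\infty$ and any $\delta>0$. There are $c,\eta_0>0$ such that, for every $q$ and $\eta\le\eta_0$, an $(\eta,\delta)$-one-sided answer requires at least $cw^{1-1/\alpha}$ samples if $\alpha$ is an integer, and at least $cw/\log(2w)$ otherwise. If $w=\infty$, no finite number suffices.

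**Corollary 2 (Which references can be handled).** In the parameter ranges of Theorems 3 and 4, with $\eta>0$ fixed, each task has finite complexity if and only if $w<\infty$. Among references on $k$ symbols, the uniform one is hardest up to a constant factor.

*Proof.* Combine Theorems 1–4 with (1). The uniform reference has $w_\gamma=w=k$. ∎

For example, geometric and Poisson references have finite width. A Zipf law has width $\Theta(k)$ on $k$ symbols, and infinite width on an infinite alphabet.

Finally, we show that a fixed additive error cannot replace the slack $\gamma$.

**Theorem 5 (Smoothing without slack).** Fix $1<\alpha\le\infty$, $0<\eta<1$ and any $\delta>0$. Let $o$ be a symbol, let $\zeta=q_o^{1-1/\alpha}$, and let $\gamma\ge0$. If $\gamma+\zeta$ is below a constant, then an answer in $[D_\alpha^{\eta+\gamma}-\delta,D_\alpha^{\eta-\gamma}+\delta]$ requires $\Omega((\gamma+\zeta)^{-2})$ samples.

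*Proof.* Let $p$ put mass $a$ on $o$ and be proportional to $q$ elsewhere.

If $a=\eta-\gamma$, deleting $o$ leaves a vector $r\le2q$, so $D_\alpha^{\eta-\gamma}\le\log2$. If $a=\eta+\gamma+3e^{2\delta}\zeta$, every $r$ admissible at level $\eta+\gamma$ has $r_o\ge3e^{2\delta}\zeta$, so $D_\alpha^{\eta+\gamma}\ge\log3+2\delta$.

The estimator therefore distinguishes these two distributions. Their Kullback–Leibler divergence is $O((\gamma+\zeta)^2)$, and Pinsker's inequality gives the claim. ∎

## V. Conclusion

The blow-up found in [Sko17] disappears when the estimator may ignore a fraction of the traffic and has some freedom in choosing that fraction. The cost that remains is determined by the width of the reference. Our lower bound for stable estimation treats $\eta$ as a constant, and the joint dependence as $\eta$ and $\gamma$ both tend to zero remains open.

## Appendix A. Proof of Theorem 1

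We draw $\mathrm{Poi}(n)$ samples, so the counts $N_i\sim\mathrm{Poi}(\lambda_i)$, $\lambda_i=np_i$, are independent. This can be simulated with $\lceil10n\rceil$ samples, failing with probability at most $0.1$.

It suffices to estimate $G_T$ within $\gamma$ for all $T$ at once. Indeed, substituting such estimates into the formulas of Lemma 1 gives stable answers at all levels. (Recall that $G_T=R_T$ for $\alpha=\infty$.)

Restricting $T$ to the grid $(1+\gamma)^{\mathbb Z}$ costs at most $\gamma$. By (1), dividing $\gamma$ by a constant changes $n_\alpha$ by a constant factor. So, by Markov's inequality, it is enough to construct $\hat G_T$ on the grid with
$$\mathbb E\sup_T|\hat G_T-G_T|\le C\gamma.\tag4$$
We write $s_i=nTq_i$, so that $nG_T=\sum_ig_{s_i}(\lambda_i)$.

### 1) Estimating one term

Fix an even real Schwartz function $K$ whose Fourier transform $\hat K$ is supported in $[-1,1]$ and equals 1 on $[-\frac12,\frac12]$. For $L\ge1$, define $K_L$ and $J_L$ by
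$$\hat K_L(\xi)=\hat K(\xi/\sqrt L),\qquad\hat J_L(\xi)=\hat K_L(\xi)e^{\xi^2/2}.$$
Both are even and have integral 1. Convolving $J_L$ with the standard normal density gives $K_L$. Also
$$\sup_z(1+z^4)|J_L(z)|\le C(\|\hat J_L\|_1+\|\hat J_L^{(4)}\|_1)\le Ce^L,$$
so $\int(1+z^2)|J_L|\le Ce^L$.

Let $Y_N$ be the square root of a $\chi^2_{2N+1}$ variable. The mixture formula for the noncentral chi-square law says that if $N\sim\mathrm{Poi}(\theta^2/2)$, then $Y_N$ is distributed as $|\theta+Z|$, with $Z$ standard normal. Put $u_s(\theta)=g_s(\theta^2/2)$, and define for each integer $N\ge0$
$$\phi_s(N)=\mathbb E\,(u_s*J_L)(Y_N)-(u_s*K_L)(0).$$
Then $\phi_s(0)=0$. For $N\sim\mathrm{Poi}(\lambda)$ and $\theta=\sqrt{2\lambda}$,
$$\mathbb E\phi_s(N)-g_s(\lambda)=b(\theta)-b(0),\qquad b:=u_s*K_L-u_s.\tag5$$

**Lemma 2 (Bias).** Let $\beta=\min(\alpha-1,\frac12)$. For finite $\alpha$ and $sL\ge1$, the bias (5) is at most $C\min\{1/L,\ \lambda(sL)^{-\beta}\}$ in absolute value. For $\alpha=\infty$ and all $s>0$, it is at most $C\min\{\sqrt{s/L},\ \lambda/\sqrt{sL}\}$.

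*Proof.* Put $\sigma=\sqrt{2s}$. For finite $\alpha$, the function $u_s$ is $C^1$ and
$$u_s''(\theta)=\big(1-(2\alpha-1)|\theta/\sigma|^{2\alpha-2}\big)\mathbf 1_{|\theta|<\sigma}.\tag6$$
This is bounded and $K_L$ is even, so $|b|\le C\int z^2|K_L|\le C/L$.

For $|\theta|\le\sigma/2$ and all $z$, formula (6) gives $|u_s''(\theta-z)-u_s''(\theta)|\le C|z/\sigma|^{2\beta}$. Hence $|b''|\le C(sL)^{-\beta}$ on this interval. As $b$ is even, the second bound follows for $\theta\le\sigma/2$. For larger $\theta$ we have $\lambda\ge s/4$, and the second bound follows from the first.

For $\alpha=\infty$, the function $u_s$ is $\sigma$-Lipschitz, so $|b|\le C\sigma/\sqrt L$. Its second derivative is $\mathbf 1_{|\theta|<\sigma}$ minus point masses of size $\sigma$ at $\pm\sigma$. Thus, for $|\theta|\le\sigma/2$,
$$|b''(\theta)|\le\int_{|z|\ge\sigma/2}|K_L|+2\sigma\sup_{|z|\ge\sigma/2}|K_L|\le\frac C{\sigma\sqrt L}.$$
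We conclude as before. ∎

**Lemma 3 (Size of the correction).** For finite $\alpha$, we have $|\phi_s(N)-g_s(N)|\le Ce^L$ for all $s$ and $N$.

*Proof.* By (6), $|u_s*J_L-u_s|\le C\int z^2|J_L|\le Ce^L$ and $|b(0)|\le C$. It remains to compare $\mathbb Eg_s(\Gamma)$ with $g_s(N)$, where $\Gamma=Y_N^2/2$ has mean and variance $x=N+\frac12$.

Since $|g_s''(y)|\le(\alpha-1)/y$, the first-order Taylor remainder of $g_s$ about $x$ is at most
$$(\alpha-1)\big(y\log(y/x)-y+x\big)\le(\alpha-1)(y-x)^2/x.$$
So $|\mathbb Eg_s(\Gamma)-g_s(x)|\le\alpha-1$. Finally, $|g_s(x)-g_s(N)|\le\frac12$. ∎

### 2) Uniformity in the threshold

**Lemma 4.** Suppose $f_s(0)=0$ for all $s$. Suppose also that, for each $N$, the function $s\mapsto f_s(N+1)-f_s(N)$ has supremum norm and total variation at most $B$. Then
$$\mathbb E\sup_T\Big|\sum_i\big(f_{s_i}(N_i)-\mathbb Ef_{s_i}(N_i)\big)\Big|\le CB\sqrt n.$$

*Proof.* Take independent copies $N_i'$ and put $z_i(T)=f_{s_i}(N_i)-f_{s_i}(N_i')$. By symmetrization, the left side is at most $\mathbb E\sup_T|\sum_i\varepsilon_iz_i(T)|$, where the $\varepsilon_i$ are independent random signs.

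Condition on the counts. Each $z_i$ has supremum norm and variation at most $a_i=B|N_i-N_i'|$, and only finitely many $a_i$ are nonzero. Let $v_i(T)$ be the variation of $z_i$ up to $T$, and put $v=\sum_ia_iv_i\in[0,\|a\|_2^2]$. Then
$$\|z(T)-z(T')\|_2^2\le|v(T)-v(T')|.$$
So the curve $z$ lies in the ball of radius $\|a\|_2$ and is covered by $1+x^{-2}$ balls of radius $x\|a\|_2$. Dudley's entropy bound [BLM13] bounds the conditional expectation by
$$C\|a\|_2\Big(1+\int_0^1\sqrt{\log(1+x^{-2})}\,dx\Big)\le C'\|a\|_2.$$
Finally, $\mathbb E\|a\|_2^2=2B^2n$. ∎

### 3) Finite orders

Put
$$W=\max(w_\gamma,1/\gamma),\qquad L=1+\tfrac18\log W,\qquad n=\frac W{\gamma L}+\frac1{\gamma^2}.$$
Then $n=O(n_\alpha(q,\gamma))$ and $n\le2W^2$. We correct the bias only in the window $I_T=\{i:1/L\le s_i\le(n+1)\gamma^{-1/\beta}\}$, and set
$$n\hat G_T=\sum_ig_{s_i}(N_i)+\sum_{i\in I_T}\psi_{s_i}(N_i),\qquad\psi_s=\phi_s-g_s.$$

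*Bias.* We split the symbols into four groups.

- If $s_i<1/L$, the bias is at most $s_i$, because $0\le g_s\le s$. By (1), these terms sum to at most $2w/L$.
- At most $\lceil1/\beta\rceil w_\gamma$ symbols have $1\le s_iL\le\gamma^{-1/\beta}$. Each contributes at most $C/L$, by Lemma 2.
- Every other symbol of $I_T$ contributes at most $C\gamma\lambda_i$, by Lemma 2.
- Above the window, use $0\le x-g_s(x)\le x^{1+\beta}s^{-\beta}$ and $\mathbb EN_i^{1+\beta}=\lambda_i\mathbb E(N_i+1)^\beta\le\lambda_i(n+1)^\beta$. The bias is at most $\gamma\lambda_i$.

The total is at most $C(W/L+\gamma n)\le C\gamma n$, for every $T$.

*Fluctuation of the first sum.* The increment $g_s(N+1)-g_s(N)=\int_N^{N+1}g'(x/s)\,dx$ lies in $[0,1]$ and is nondecreasing in $s$. Lemma 4 gives the bound $C\sqrt n\le C\gamma n$.

*Fluctuation of the second sum.* Let $S_T$ be this sum minus its mean, and let $\mu_T=\sum_{i\in I_T}\Pr[N_i>0]$. The endpoints of the window have ratio at most $W^C$, so $\mu_T\le|I_T|\le CWL$. Each symbol lies in at most $CL/\gamma\le CWL$ windows of the grid. Hence
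$$\sum_T\mu_T\le CWLn\le CW^3L.$$

Rosenthal's inequality [BLM13] states that independent centred variables satisfy
$$\mathbb E\Big(\sum\xi_i\Big)^8\le C\sum\mathbb E\xi_i^8+C\Big(\sum\mathbb E\xi_i^2\Big)^4.$$
We have $\psi_s(0)=0$, and $|\psi_s|\le CW^{1/8}$ by Lemma 3. Therefore
$$\mathbb E\sup_TS_T^8\le CW\sum_T(\mu_T+\mu_T^4)\le CW^7L^4\le C(W/L)^8\le C(\gamma n)^8.$$
This proves (4) for finite $\alpha$.

### 4) The order $\alpha=\infty$

Put $L=1+\frac14\log w$, $n=w/(\gamma^2L)$ and $n\hat G_T=\sum_i\phi_{s_i}(N_i)$. By Lemma 2 and (1), the bias is at most
$$C\sum_{s_i\le n/w}\sqrt{s_i/L}+C\sum_{s_i>n/w}\frac{\lambda_i}{\sqrt{s_iL}}\le C\sqrt{nw/L}=C\gamma n.$$

For real $x$ and $y$, the function $s\mapsto u_s(x)-u_s(y)$ moves monotonically from 0 to $(x^2-y^2)/2$. Couple the variables so that $Y_{N+1}^2=Y_N^2+\chi_2^2$. Then
$$\tfrac12\mathbb E\big|(Y_{N+1}-z)^2-(Y_N-z)^2\big|\le1+2|z|.$$
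So Lemma 4 applies to $\phi_s$ with $B=\int(1+2|z|)|J_L|\le Cw^{1/4}$. The fluctuation is at most $Cw^{1/4}\sqrt n\le C\gamma n$, which proves (4). ∎

## Appendix B. Proof of Theorem 2

For the last claim, apply Theorem 1 at level $\eta/2$ with $\gamma=\eta/4$, and use (1).

Now let $\alpha$ be an integer, and let $t$ be the cutoff in Algorithm 1. We have
$$\Pr\big[p\{i:q_i<t\}>\eta\big]\le(1-\eta)^{3/\eta}\le e^{-3},$$
$$\Pr\big[p\{i:q_i\le t\}<\eta/100\big]\le\lceil3/\eta\rceil\eta/100\le0.04.$$
Suppose that neither event occurs. Put $v_i=p_i^\alpha q_i^{1-\alpha}$ and $M'=\sum_{q_i\ge t}v_i$. Then $M^\eta\le M'\le M^0$. By (1), $q\{i:q_i\le t\}\le2wt$, so Hölder's inequality gives $B\le M^0$. Hence $M^*=\max(M',B)$ lies in $[M^\eta,M^0]$.

The statistic $\hat M$ has mean $M'$. The falling power of a $\mathrm{Poi}(\lambda)$ variable has variance at most $C\sum_{j=1}^\alpha\lambda^{2\alpha-j}$. Substituting $p_i=v_i^{1/\alpha}q_i^{1-1/\alpha}$ and using $2-j/\alpha\ge1$, we get
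$$\operatorname{Var}\hat M\le C\sum_{j=1}^\alpha\frac{\sum_{q_i\ge t}v_i^{2-j/\alpha}}{(nt^{1-1/\alpha})^j}\le C(M^*)^2\sum_{j=1}^\alpha\big(nB^{1/\alpha}t^{1-1/\alpha}\big)^{-j}.$$
Here $B^{1/\alpha}t^{1-1/\alpha}=\eta/(100(2w)^{1-1/\alpha})$.

Take $n=Cw^{1-1/\alpha}/(\eta\delta^2)$. By Chebyshev's inequality, $|\max(\hat M,B)-M^*|\le c\delta M^*$ with probability at least $0.9$, for a constant $c$ as small as needed. The output is then within $\delta$ of $(\log M^*)/(\alpha-1)$. Including the simulation of the Poisson sample, the failure probability is below $1/3$. ∎

## Appendix C. Proof of Theorem 3

### 1) Two general lemmas

The first lemma is the standard reduction to testing two priors.

**Lemma 5.** Let $x^0,x^1$ be random nonnegative vectors, and let $p^b=x^b/\|x^b\|_1$. Suppose there is a number $D^*$ such that, for each $b$, the following hold with probability at least $0.99$:

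- $\|x^b\|_1\ge\frac12$;
- every acceptable answer for $p^b$ is at most $D^*$ if $b=0$, and exceeds $D^*$ if $b=1$.

Suppose also that $n$ exceeds an absolute constant, and that the two mixtures of $\bigotimes_i\mathrm{Poi}(nx_i^b)$ are within total variation $0.1$. Then more than $n/4$ samples are needed.

*Proof.* Given $x^b$, the counts provide a Poisson number of i.i.d. samples from $p^b$. When $\|x^b\|_1\ge\frac12$, this number is at least $n/4$ with probability $0.99$. An estimator using $n/4$ samples would give a test with error at most $\frac13+0.02$ under each hypothesis. But the two errors must sum to at least $0.9$. ∎

**Lemma 6.** Suppose that the characteristic functions of two probability measures $\mu_0,\mu_1$ on $\mathbb R$ agree on $[-\sqrt L,\sqrt L]$, where $L\ge1$. Then the mixtures $\int\mathrm{Poi}(\theta^2/2)\,d\mu_b(\theta)$ are within total variation $Ce^{-cL}$.

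*Proof.* For a set $E$ of nonnegative integers, let $f(z)=e^{-z^2/2}\sum_{j\in E}(z^2/2)^j/j!$. This function is entire, and $|f(x+\mathrm iy)|\le e^{y^2}$. Cauchy's estimate on circles of radius $\sqrt r$ gives $\|f^{(r)}\|_\infty\le(e\sqrt r)^r$ on the real line.

Put $\nu=\mu_1-\mu_0$ and $\Delta f=f-f*K_L$. Since $\nu*K_L=0$, we have $\int f\,d\nu=\int\Delta^rf\,d\nu$. The operator $\Delta$ commutes with differentiation, and $\|\Delta f\|_\infty\le C\|f'\|_\infty/\sqrt L$. Hence
$$\Big|\int f\,d\nu\Big|\le2\big(Ce\sqrt{r/L}\big)^r.$$
Take $r=\lfloor cL\rfloor$ with $c$ small. ∎

### 2) Priors for one symbol

Fix an even Schwartz probability density of the form $\rho(x)=\int h(\xi)e^{-\mathrm i\xi x}d\xi$, where $h\ge0$ is supported in $[-1,1]$. For example, normalize the square of the Fourier transform of an even nonnegative smooth bump on $[-\frac12,\frac12]$.

The functions $\rho(x)(1\pm\sin(2x+\pi/4))$ are probability densities whose Fourier transforms agree on $[-1,1]$. In particular, they have the same moments.

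Write $x_-=\max(-x,0)$. Inserting a factor $e^{-\epsilon x_-}$ and letting $\epsilon\downarrow0$, we find for $j=1,2$ that
$$\int x_-^j\rho(x)\sin(2x+\tfrac\pi4)\,dx=j!\,\operatorname{Im}\big(e^{\mathrm i\pi/4}\mathrm i^{-j-1}\big)\int\frac{h(\xi)\,d\xi}{(2+\xi)^{j+1}}\ne0.$$
Let $j=2$ for finite $\alpha$, and $j=1$ for $\alpha=\infty$. Label the two densities $\rho_0,\rho_1$ so that $\mathbb E_0X_-^j<\mathbb E_1X_-^j$, where $X$ has density $\rho_b$ under $\mathbb E_b$.

**Lemma 7.** Let $\sigma=\sqrt{2s}$ and $\lambda=(\sigma+X/\sqrt L)^2/2$. If $sL$ exceeds a constant $C_0$, then $\mathbb E_0\lambda=\mathbb E_1\lambda\le2s$, $\operatorname{Var}_b\lambda\le Cs/L$, and
$$\mathbb E_0g_s(\lambda)-\mathbb E_1g_s(\lambda)\ge\begin{cases}c/L,&\alpha<\infty,\\ c\sqrt{s/L},&\alpha=\infty.\end{cases}$$

*Proof.* The moment claims follow from $\lambda=s+\sigma X/\sqrt L+X^2/(2L)$. For all real $z$,
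$$u_s(\sigma+z)-u_s(\sigma)=\begin{cases}-(\alpha-1)z_-^2+O(|z|^3/\sigma),&\alpha<\infty,\\-\sigma z_-+O(z^2),&\alpha=\infty.\end{cases}$$
For $z\ge0$ the left side vanishes. For $-\sigma/2\le z<0$ this is Taylor's formula, using (6) when $\alpha$ is finite. For $z<-\sigma/2$ the error term dominates all the others.

Substitute $z=X/\sqrt L$. The difference of expectations equals the asserted main term, with a fixed positive constant, up to a factor $1+O((sL)^{-1/2})$. ∎

### 3) The bound $\Omega(\gamma^{-2})$

Take two symbols with $q_1\le q_2$, and put $z=(1-\eta)/4$. Let
$$p^0=(1-z,\ z),\qquad p^1=(1-z+H\gamma,\ z-H\gamma),$$
where $H$ is a constant. For small $\gamma$, Lemma 1 shows that at levels $\eta\pm\gamma$ it is optimal to delete mass only from the first symbol. For finite $\alpha$, convexity gives
$$M^{\eta+\gamma}(p^1)-M^{\eta-\gamma}(p^0)\ge\alpha\gamma q_1^{1-\alpha}\big[(H-2)(3z)^{\alpha-1}-Hz^{\alpha-1}\big].$$
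This is positive for large $H$. For $\alpha=\infty$, the corresponding values of $\sup_ir_i/q_i$ are $(3z+(H-1)\gamma)/q_1$ and $(3z+\gamma)/q_1$, so $H=3$ suffices.

A stable answer therefore distinguishes $p^0$ from $p^1$. Their Kullback–Leibler divergence is $O(\gamma^2)$, so $\Omega(\gamma^{-2})$ samples are needed.

### 4) The width term

Put $\tau=\min(\eta,1-\eta)/10$, and assume $\gamma\le\tau$. Choose a set $S$ of symbols whose probabilities are within a factor $\Lambda$ of each other, as follows.

- For finite $\alpha$, take $\Lambda=\gamma^{-1/2}$ and $|S|\ge w_\gamma/2$.
- For $\alpha=\infty$, take $\Lambda=2$ and $|S|=w$.

If the width is infinite, take $S$ finite but arbitrarily large.

Let $A\cup\{o\}$ consist of the $m+1=\lfloor\tau|S|/2\rfloor$ least likely symbols of $S$, with $|A|=m$. This set has $q$-mass at most $\tau/2$. Put $T=\tau/q(A\cup\{o\})\ge2$ and $t_i=Tq_i$. Then
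$$\sum_{i\in A\cup\{o\}}t_i=\tau,\qquad t_i\ge\frac\tau{2m\Lambda}\quad(i\in A).$$

Take $L=C_1\log m$, with $C_1$ large enough that $m$ times the bound of Lemma 6 is at most $0.1$. For a small constant $\kappa$, put
$$n=\frac{\kappa m}{\gamma L}\quad(\alpha<\infty),\qquad n=\frac{\kappa m}{\gamma^2L}\quad(\alpha=\infty).$$
We may assume that $m$ exceeds any given constant and that $n\ge\gamma^{-2}$. Otherwise $n_\alpha(q,\gamma)=O(\gamma^{-2})$, and the previous step applies.

*The priors.* For $i\in A$, let $x_i=\lambda_i/n$, where the $\lambda_i$ are drawn independently as in Lemma 7 with $s=s_i=nt_i$. In both cases $s_iL\ge\kappa\tau/(4\sqrt\gamma)$. This exceeds $C_0$ once $\gamma_0$ is small in terms of $\kappa$.

The other coordinates are deterministic and the same under both hypotheses. Outside $A\cup\{o\}$, spread the mass
$$B=1-\eta+2\gamma-t_o-\mathbb E_0\sum_{i\in A}\min(x_i,t_i)\in[0,1]$$
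proportionally to $q$. These coordinates satisfy $x_i\le2q_i\le t_i$. Finally, set
$$x_o=1-B-\mathbb E_0\sum_{i\in A}x_i\ge t_o+\eta-2\gamma-2\tau\ge t_o.$$
By construction,
$$\mathbb E_0\|x\|_1=\mathbb E_1\|x\|_1=1,\qquad\mathbb E_0R_T(x)=1-\eta+2\gamma.$$
By Lemma 6 and independence, the two laws of the counts are within total variation $0.1$.

*Separation.* Let $\bar G_b=\mathbb E_bG_T(x)$. By Lemma 7, $\bar G_0-\bar G_1$ is at least $cm/(nL)=c\gamma/\kappa$ for finite $\alpha$. For $\alpha=\infty$ it is at least $c\sqrt{m/(nL)}=c\gamma/\sqrt\kappa$. Fix $\kappa$ so that
$$\bar G_0-\bar G_1\ge10\gamma.$$

Each of $\|x\|_1$, $R_T(x)$ and $G_T(x)$ is a sum of 1-Lipschitz functions of independent coordinates. So each has variance at most
$$C\sum_{i\in A}\frac{s_i}{n^2L}\le\frac C{nL}\le\frac{C\gamma^2}L.$$
Since $m$ is large, all three are within $\gamma/4$ of their means with probability at least $0.99$. On this event $p=x/\|x\|_1$ satisfies $\|p-x\|_1\le\gamma/4$. Hence $R_T(p)$ and $G_T(p)$ are within $\gamma/2$ of the same means.

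Under hypothesis 0 we then have $1-\eta+\gamma\le R_T(p)\le1-\eta+\frac52\gamma$. For finite $\alpha$, (3) and (2) give
$$M^{\eta-\gamma}(p^0)\le\alpha T^{\alpha-1}(1-\eta-\bar G_0+3\gamma),$$
$$M^{\eta+\gamma}(p^1)\ge\alpha T^{\alpha-1}(1-\eta-\bar G_0+8\gamma).$$
For $\alpha=\infty$ we have $R_T(p^1)=G_T(p^1)<1-\eta-\gamma$, and so
$$D_\infty^{\eta-\gamma}(p^0\|q)\le\log T<D_\infty^{\eta+\gamma}(p^1\|q).$$
In both cases Lemma 5 shows that more than $n/4$ samples are needed. Together with the bound $\Omega(\gamma^{-2})$, this proves the theorem. ∎

## Appendix D. Proof of Theorem 4

Take $m=w$ symbols with probabilities in some interval $[t/2,t]$. If $w=\infty$, take $m$ arbitrarily large. We may assume that $m$ exceeds any given constant.

Below we construct nonnegative variables $U_0,U_1$ that depend only on $\alpha$ and $\delta$. They have finite moments of all orders and a common mean $\mu>0$, and they satisfy
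$$\mathbb EU_1^\alpha>2^{\alpha+1}e^{2\delta(\alpha-1)}\,\mathbb EU_0^\alpha.\tag7$$
Let the coordinates of $x^b$ on the chosen symbols be independent copies of $U_b/(m\mu)$, and let all other coordinates be zero.

*Separation.* For every $r$ admissible at level $\eta$, convexity and the Cauchy–Schwarz inequality give
$$\sum_i(p_i^\alpha-r_i^\alpha)\le\alpha\sum_ip_i^{\alpha-1}(p_i-r_i)\le\alpha\Big(\eta\sum_ip_i^{2\alpha-1}\Big)^{1/2}.$$
Apply the law of large numbers to the moments of orders $1$, $\alpha$ and $2\alpha-1$. With probability at least $0.99$, we have $\|x^b\|_1\ge\frac12$, and the right side above is $O(\sqrt\eta\,m^{1-\alpha})$. For $\eta\le\eta_0$, on the same event,
$$M^0(p^0)\le2(mt/2)^{1-\alpha}\mu^{-\alpha}\mathbb EU_0^\alpha,\qquad M^\eta(p^1)\ge\tfrac12(mt)^{1-\alpha}\mu^{-\alpha}\mathbb EU_1^\alpha.$$
By (7), the acceptable answers are separated as Lemma 5 requires. It remains to construct $U_b$ and compare the laws of the counts.

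*A pair with matching moments.* Let $d=\lceil\alpha\rceil\ge2$, and let $V_0$ be uniform on $\{1,\dots,d\}$. Let $\ell_1,\dots,\ell_d$ be the Lagrange basis polynomials for these nodes. For $H>d$ we have $|\ell_j(H)|\le H^{d-1}$.

Obtain the law of $V_1$ from that of $V_0$ by adding mass $1/(dH^{d-1})$ at $H$ and subtracting $\ell_j(H)/(dH^{d-1})$ at each node $j$. The result is a probability distribution with the same moments as $V_0$ up to order $d-1$. Moreover, $\mathbb EV_1^\alpha\ge H^{\alpha+1-d}/d$. Fix $H$ so large that $V_0,V_1$ satisfy (7).

*Integer orders.* Take $U_b=V_b$. For any set $E$, the $d$-th derivative of $\lambda\mapsto\Pr[\mathrm{Poi}(\lambda)\in E]$ is bounded by $2^d$. By Taylor's formula, the two laws of one count are within total variation $C(n/m)^d$. Since $d=\alpha$, Lemma 5 applies with $n=cm^{1-1/\alpha}$.

*Non-integer orders.* We modify the pair so that Lemma 6 applies. The resulting priors play the same role as the moment-matching pair in [Wan26, Lemma 3.1].

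Let $\pi_b$ be the law of $\pm\epsilon\sqrt{V_b}$ with a fair sign, and put $\nu=\pi_1-\pi_0$. This measure annihilates polynomials of degree below $2d$. Hence, by Taylor's formula, the function $f=\nu*K$ satisfies $\int f=0$ and
$$\int(1+|x|^j)|f(x)|\,dx=O(\epsilon^{2d})\qquad\text{for each fixed }j\ge0.$$

Let $f_+$ and $f_-$ be the positive and negative parts of $f$. Let $\Theta_0$ and $\Theta_1$ have laws proportional to $\pi_0+f_+\,dx$ and $\pi_1+f_-\,dx$, respectively. The two normalizing constants coincide. The difference of the laws is therefore proportional to $\nu-\nu*K$, so their characteristic functions agree on $[-\frac12,\frac12]$.

Put $U_b=\Theta_b^2$. These variables have equal means. Up to the common normalization,
$$\mathbb EU_b^\alpha=\epsilon^{2\alpha}\mathbb EV_b^\alpha+O(\epsilon^{2d}).$$
Since $\alpha<d$, inequality (7) holds for a small fixed $\epsilon$.

Finally, take $L=C_1\log m$ as in Appendix C, and $n=m\mu/(8L)$. Each Poisson mean then equals $\theta^2/2$ with $\theta=\Theta_b/(2\sqrt L)$. The two characteristic functions of $\theta$ agree on $[-\sqrt L,\sqrt L]$. Lemmas 6 and 5 give the bound $\Omega(m/\log m)$. ∎
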